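\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SG}{\mathsf{SG}}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\Cw}{C_{\mathrm{wc}}}
\newcommand{\Cr}{C_{\mathrm{rd}}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Screen}{\mathrm{Screen}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\muhat}{\widehat{\mu}}

\title{Exact Regret Constants for Single-pass Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For single-pass streaming multi-armed bandits with $K$ arms, $T$ trials and $o(K)$ arm memory, the optimal regret has order $K^{1/3}T^{2/3}$ (Wang [ICML'23]; He et al.\ [SODA'25]). We determine its leading constant as $K\to\infty$ and $T/K\to\infty$.

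For $\sigma$-sub-Gaussian arms with means in $[0,1]$ arriving in the worst-case order, the minimax regret is $(1+o(1))\big(\frac{9}{8e}\sigma^2KT^2\big)^{1/3}$. The lower bound holds for any memory of $o(K)$ arms. The upper bound holds for any memory that tends to infinity, however slowly, and for a single stored arm if $T=o(K^4)$. In random order the minimax regret is strictly smaller: it is $(\frac12+o(1))(\sigma^2KT^2)^{1/3}$, and a single stored arm attains it. We also determine both constants for rewards in $[0,1]$, where they are approximately $0.394$ and $0.265$.
\end{abstract}

\section{Introduction}

In stochastic multi-armed bandits (MABs), a learner spends $T$ trials on $K$ arms with unknown reward distributions and competes with the best arm. In the single-pass streaming model \cite{AW20,MPK21}, the arms are presented in sequence, the learner can hold only $m$ of them, and a dropped arm never returns. The learner must therefore decide how long to examine an arm without knowing whether a much better one is still to come.

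This restriction raises the minimax regret above the classical $\Theta(\sqrt{KT})$. Lower bounds growing as $T^{2/3}$ were proved in \cite{MPK21,AKP22}. Wang \cite{Wan23} then showed that $\Omega(K^{1/3}T^{2/3})$ expected regret is necessary when $m\le K/20$, even in random order, and that $O(K^{1/3}T^{2/3})$ is achievable with $O(\log^*K)$ stored arms. Li et al.\ \cite{LZWL23} concurrently obtained a lower bound of the same order. He, Ye and Zhang \cite{HYZ25} extended these bounds, up to logarithmic factors, to every memory size and to several passes.

These results leave the constant far from determined. For instance, the lower bound proof of \cite{Wan23} gives the constant $1/600$, while its algorithm pulls every arm more than $10^4(T/K)^{2/3}$ times. At this precision one cannot tell whether $\sqrt K$ memory is better than $\log^*K$ memory, whether random order is easier than the worst-case order, or which streams are hardest.

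\paragraph{Our Contributions.}
We answer these questions by finding the minimax regret up to a factor $1+o(1)$. We treat two reward classes, each with a \emph{variance function} $v$:
\begin{itemize}
\item $\SG$: $\sigma$-sub-Gaussian rewards with means in $[0,1]$, for a fixed known $\sigma>0$. Here $v(x)=\sigma^2$.
\item $\BD$: rewards in $[0,1]$. Here $v(x)=x(1-x)$, and we put $\sigma=1/2$.
\end{itemize}
Let $x_{\BD}\approx0.225$ be the maximizer on $[0,1]$ of $x(1-x)z_{\BD}(x)^2$, where
\begin{equation}\label{eq:z}
z_{\BD}(x)=\sum_{n\ge0}\binom{2n}{n}^2\frac{(1-x)^{n+1}}{16^n(n+1)}.
\end{equation}
The constants are as follows.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}
\hline
Class & $\Cw$ (worst-case order) & $\Cr$ (random order)\\ \hline
$\SG$ & $\big(\frac{9\sigma^2}{8e}\big)^{1/3}\approx0.745\,\sigma^{2/3}$ & $\frac12\,\sigma^{2/3}$\\ \hline
$\BD$ & $\Big(\frac{3x_{\BD}^2(1-x_{\BD})^2}{e(1-2x_{\BD})}\Big)^{1/3}\approx0.394$ & $54^{-1/3}\approx0.265$\\ \hline
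\end{tabular}
\end{center}
Write $R_{\mathrm{wc}}(K,T,m)$ and $R_{\mathrm{rd}}(K,T,m)$ for the minimax expected regret in the two orders.

\begin{theorem}\label{thm:main}
Fix either class. Let $K\to\infty$, $T/K\to\infty$ and $1\le m=o(K)$.
\begin{enumerate}
\item[(i)] If $m\to\infty$ or $T=o(K^4)$, then $R_{\mathrm{wc}}(K,T,m)=(\Cw+o(1))\,K^{1/3}T^{2/3}$.
\item[(ii)] With no further condition, $R_{\mathrm{rd}}(K,T,m)=(\Cr+o(1))\,K^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lb}, \ref{thm:rd} and~\ref{thm:wc} below. It makes both the lower and the upper bound of \cite{Wan23} asymptotically exact, with less memory. The case not covered by (i) is bounded $m$ with $T=\Omega(K^4)$. There the lower bound still holds, and the constant in our upper bound tends to $\Cw$ as $m$ increases.

\paragraph{Techniques.}
Put $\eps=(K/T)^{1/3}$ and measure regret in units of $K^{1/3}T^{2/3}$. Suppose many arms have mean $x$ and one may be slightly better. Keeping the expected loss from missing that arm below $r$ costs about $v(x)/(er^2\eps^2)$ pulls per arm. These pulls are wasted if an arm of mean $1$ arrives last. Balancing the two losses suggests the constant $(\sigma^2/e)^{1/3}$ for $\SG$.

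The true constant is larger, because the adversary can raise the means \emph{gradually}. Each rise turns earlier pulls into regret. This leaves less room for missing a good arm, so later arms must be tested longer, which makes the next rise more expensive. We solve the resulting deterministic game with an explicit potential function. For $\SG$, our hard streams have, in the limit, mean $0$ on the first three quarters and a linear climb to $1$ on the last quarter.

The matching algorithm must track the best mean seen so far at negligible extra cost. We show that one stored arm suffices for this whenever the running maximum changes $o(K)$ times. Shuffling the stream in small batches enforces that condition.

\subsection{Related Work}

The closest works are \cite{Wan23,HYZ25}. Hiding a slightly better arm in a block that may be followed by a much better arm is the lower bound idea of \cite{MPK21,Wan23}; our staircase iterates it. Our Lemma~\ref{lem:block} is a sharp form, for $m=o(K)$, of the arm-trapping and arm-retention bounds in \cite{AW22,CHZ24}. Analyzing the expected gap of the stored arm follows \cite{Wan23,HYZ25}.

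Our basic test is a truncated one-sided version of Wald's sequential probability ratio test \cite{Wal45}. Section~\ref{sec:wc} borrows two devices from the single-arm PAC algorithm of Jin et al.\ \cite{JHTX21}: a randomly chosen margin, and a sample cap that grows with the age of the stored arm. Single-arm PAC selection in random order is due to \cite{FOP20}.

Other work on streaming MABs concerns multiple passes \cite{LSPY18,AKP22,LZWL23}, gap-dependent regret \cite{YZZ25} and sliding windows \cite{BWWZ26}. Without memory constraints, sharp constants have been studied for two-armed explore-then-commit problems \cite{GKL16,Adu25} and for PAC selection \cite{HKS20}. We are not aware of an earlier exact constant for the minimax regret of streaming MABs.

\subsection{Preliminaries}

\paragraph{The model.}
The algorithm knows $K$, $T$ and the class, and may be randomized. Arm $i$ in the stream has i.i.d.\ rewards with mean $\mu_i$, independent across arms, and $\mu^*=\max_i\mu_i$. As in \cite{Wan23}, the algorithm can pull the arriving arm or any stored arm. Memory $m$ means that it keeps at most $m$ arms when it requests the next one. Our lower bounds allow it to remember all observations. Our algorithms keep only $O(1)$ numbers besides the stored arms.

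\paragraph{Regret.}
If arm $a_t$ is pulled in trial $t$, the regret is $R_T=\sum_{t\le T}(\mu^*-\mu_{a_t})$. The quantity $R_{\mathrm{wc}}$ is the infimum over algorithms of the supremum of $\E R_T$ over ordered instances fixed in advance. For $R_{\mathrm{rd}}$, the arms of the instance are first permuted uniformly at random.

\paragraph{Notation.}
Limits are taken along an arbitrary sequence with $K\to\infty$ and $T/K\to\infty$. We write $y_+=\max(y,0)$, and $[y]$ for the point of $[0,1]$ nearest to $y$. Throughout,
\[
\eps=(K/T)^{1/3},\qquad U=K^{1/3}T^{2/3}=\eps T=K/\eps^2,\qquad \Lambda=\max_{x\in[0,1]}(1-x)v(x).
\]
We have $\Lambda=\sigma^2$ for $\SG$ and $\Lambda=4/27$ for $\BD$, so $\Cr=\Lambda^{1/3}/2$ in both classes.

\paragraph{The constant $\Cw$.}
The proofs use $\Cw$ only through the following calculus lemma. Part (a) supplies the hard stream and part (b) supplies the potential function.

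\begin{lemma}\label{lem:calc}
Let $w=1/v$ and $G_0=1/(e\Cw^3)$. In either class the following hold.
\begin{enumerate}
\item[(a)] There are $x_0\in[0,1)$ with $v(x_0)>0$ and a continuous, strictly concave, strictly decreasing function $\rho$ on $[x_0,1]$ with $\rho(x_0)=1$ and $\rho(1)=0$, such that $f=\rho^2w$ extends to a $C^1$ function on $[x_0,1]$ with $f(1)=0$ and $\int_{x_0}^1f'\,d\rho=G_0$.
\item[(b)] There is a $C^1$ function $G\ge G_0$ on $(0,1)$ such that, for all $x\in(0,1)$ and $r,N\ge0$,
\[
G'(x)r^2-\big(3G(x)+w'(x)\big)rN+2w(x)N^2\ge0.
\]
\end{enumerate}
\end{lemma}

For $\SG$ one can check directly that $x_0=0$, $\rho(x)=(1-x)^{2/3}$ and $G(x)=8/(9\sigma^2(1-x))$ work. Appendix~\ref{app:calc} proves the lemma for both classes. Standard probabilistic tools are collected in Appendix~\ref{app:tech}.

\section{The Exact Regret Lower Bounds}

\begin{theorem}\label{thm:lb}
If $m=o(K)$, then $\liminf R_{\mathrm{wc}}/U\ge\Cw$ and $\liminf R_{\mathrm{rd}}/U\ge\Cr$.
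\end{theorem}

In this section the arms are Gaussian with variance $\sigma^2$ for $\SG$, and Bernoulli for $\BD$. Let $I$ be a block of consecutive positions not containing position $K$. Let $t_I$ be the number of trials made before the arm following $I$ arrives, with $t_I=T$ if it never does. Let $n_I$ be the number of those trials spent on arms of $I$. For $i\in I$ define the event
\[
D_i=\{t_I\le\sqrt\eps\,T,\text{ and arm $i$ is not stored when the arm following $I$ arrives}\}.
\]

\begin{lemma}\label{lem:block}
Fix $s,d>0$, $a\ge0$, and $x\in[0,1)$ with $v(x)>0$. Let $|I|=(s+o(1))K$, and let $\nu$ be an ordered instance in which all arms of $I$ have mean $x$. For $i\in I$, let $\nu^i$ agree with $\nu$ up to the end of $I$, except that arm $i$ has mean $x+d\eps$. If $m=o(K)$, $\E_\nu t_I=O(U)$ and $\E_\nu n_I/U\to sa$, then
\[
\liminf\frac1{|I|}\sum_{i\in I}\Pr\nolimits_{\nu^i}(D_i)\ge\exp\Big(-\frac{d^2a}{2v(x)}\Big).
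\]
\end{lemma}

\begin{proof}
Let $\bar p$ and $\bar q$ be the averages over $i\in I$ of $\Pr_\nu(D_i)$ and $\Pr_{\nu^i}(D_i)$. By Markov's inequality and the memory bound, $\bar p\ge1-O(\sqrt\eps)-m/|I|\to1$.

The arms after $I$ do not affect $D_i$, so we may assume that $\nu$ and $\nu^i$ agree on them. One pull of arm $i$ has KL divergence $(1+o(1))d^2\eps^2/(2v(x))$. Apply Proposition~\ref{prop:kl} at time $t_I$, average over $i$, and use the joint convexity of $\kl$. Since $U\eps^2=K$,
\[
\kl(\bar p,\bar q)\le(1+o(1))\frac{d^2\eps^2}{2v(x)}\cdot\frac{\E_\nu n_I}{|I|}\longrightarrow\frac{d^2a}{2v(x)}.
\]
Finally, $\kl(\bar p,\bar q)\ge\bar p\ln(1/\bar q)-\mathrm{Ent}(\bar p)$, where the binary entropy $\mathrm{Ent}(\bar p)$ tends to $0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lb}}

\paragraph{Worst-case order.}
Fix $0<V'<V<\Cw$, so that $eV^3G_0<1$. Take an equally spaced grid $x_0=y_1<\dots<y_{J+1}=1$. Put $r_j=V\rho(y_j)$ and $N_0=0$, and for $1\le j\le J$ put
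\[
N_j=\frac{r_j-r_{j+1}}{y_{j+1}-y_j},\qquad s_j=\frac{er_j^2}{v(y_j)}(N_j-N_{j-1}).
\]
Each $s_j$ is positive because $\rho$ is strictly decreasing and strictly concave. Summation by parts and the mean value theorem give points $\xi_j\in(y_j,y_{j+1})$ with
\[
\sum_{j=1}^Js_j=eV^2\sum_{j=1}^JN_j\big(f(y_j)-f(y_{j+1})\big)=eV^3\sum_{j=1}^Jf'(\xi_j)\big(\rho(y_{j+1})-\rho(y_j)\big).
\]
As $J\to\infty$ this tends to $eV^3G_0$, by Lemma~\ref{lem:calc}(a). Fix $J$ with $\sum_js_j<1$.

\begin{framed}
\noindent\textbf{The staircase instances}
\begin{enumerate}
\item The instance $\nu$ begins with blocks $I_1,\dots,I_J$. Block $I_j$ has $\lfloor s_jK\rfloor$ arms of mean $y_j$. All remaining arms have mean $1$.
\item For $i\in I_j$, the instance $\nu^i$ is obtained from $\nu$ by giving arm $i$ mean $y_j+\sqrt e\,r_j\eps$ and giving every arm after $I_j$ mean $y_j$.
\end{enumerate}
\end{framed}

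Suppose that, along a subsequence, some algorithms have expected regret at most $V'U$ on all these instances. Under $\nu$, each of the first $t_{I_J}$ trials costs at least $1-y_J$, so $\E_\nu t_{I_j}=O(U)$ for every $j$. Pass to a further subsequence on which $\E_\nu n_{I_j}/U\to s_ja_j$ for every $j$. For $j\le J+1$ define
\[
A_j=\sum_{l<j}(y_j-y_l)s_la_l.
\]

We prove by induction that $s_ja_j\ge N_j-N_{j-1}$. If this holds for all $l<j$, then
\begin{equation}\label{eq:Aj}
A_j\ge\sum_{l<j}(y_{l+1}-y_l)N_l=V-r_j.
\end{equation}
Consider $\nu^i$ with $i\in I_j$. For $l<j$, the count $n_{I_l}$ has the same law as under $\nu$, and each pull it counts costs at least $y_j-y_l$. On $D_i$ there are also at least $(1-\sqrt\eps)T$ trials after time $t_{I_j}$, each costing at least $\sqrt e\,r_j\eps$. Averaging over $i\in I_j$ and applying Lemma~\ref{lem:block} gives
\[
V'\ge A_j+\sqrt e\,r_j\exp\Big(-\frac{er_j^2a_j}{2v(y_j)}\Big).
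\]
By \eqref{eq:Aj}, the last term is at most $r_j$. Hence $a_j\ge v(y_j)/(er_j^2)$, which is the claim for $j$.

Now \eqref{eq:Aj} holds for $j=J+1$ and gives $A_{J+1}\ge V$. The expected regret on $\nu$ is at least $(A_{J+1}-o(1))U$, contradicting $V'<V$. Letting $V'$ tend to $\Cw$ proves the first bound.

\paragraph{Random order.}
Let $x$ attain $\Lambda$, and put $d=\Lambda^{1/3}$. Suppose the expected regret is at most $VU$ on all instances along a subsequence. Fix $J\ge2$, split the positions into $J$ consecutive blocks $I_j$ of size $(1/J+o(1))K$, and put $u_j=1-j/J$. Let $\nu$ have all means equal to $x$.

First give one arm mean $1$ and all others mean $x$. With probability $u_j+o(1)$ this arm comes after $I_j$, and the run up to time $t_{I_j}$ is then distributed as under $\nu$. Thus $\E_\nu t_{I_j}=O(U)$ for $j<J$. Passing to a subsequence on which $\E_\nu n_{I_j}/U\to a_j/J$, and writing $b_j=d^2a_j/(2v(x))$, we obtain
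\[
V\ge\frac{1-x}{J}\sum_{j<J}u_ja_j=\frac{2d}{J}\sum_{j<J}u_jb_j.
\]
Next give the special arm mean $x+d\eps$ instead. Its position is uniform, so Lemma~\ref{lem:block} gives
\[
V\ge\frac dJ\sum_{j<J}e^{-b_j}.
\]
Add half of the first inequality to the second, and use $ub+e^{-b}\ge u\ln(1/u)+u$:
\[
\frac32V\ge\frac dJ\sum_{j<J}\big(u_j\ln(1/u_j)+u_j\big).
\]
As $J\to\infty$ the right side tends to $d(\frac14+\frac12)$. Hence $V\ge d/2=\Cr$. \qed

\section{The Exact Regret Upper Bound in Random Order}

We begin the upper bounds with the simpler case.

\begin{theorem}\label{thm:rd}
In either class, $\limsup R_{\mathrm{rd}}(K,T,1)/U\le\Cr$.
\end{theorem}

Both of our algorithms test each arm once and then commit to the stored arm. They stop if the $T$ trials run out, but we analyze the run without this cutoff. If $\tau_i$ is the length of the test of arm $i$, and $\mu^\circ_i$ is the mean of the arm stored after that test, then
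\begin{equation}\label{eq:split}
R_T\le\sum_{i=1}^K(\mu^*-\mu_i)\tau_i+T(\mu^*-\mu^\circ_K).
\end{equation}
We call the two terms the \emph{exploration regret} and the \emph{commitment regret}. All rewards are regarded as drawn in advance, so the average of the first $n$ rewards of an arm is defined even if its test stops earlier.

\subsection{A Sequential Screening Lemma}

\begin{framed}
\noindent$\Test(\theta,h,n)$: Pull the arm and observe $X_1,X_2,\dots$. \emph{Reject} at the first $t\le n$ with $\sum_{s\le t}(X_s-\theta)<-h$. If there is no such $t$, \emph{accept} after $n$ pulls.
\end{framed}

We need a slightly inflated variance function. For $\eta>0$ and $x\in[0,1]$, put
\[
\kappa=1+2\eta,\qquad\psi(x)=(x+\eta)/\kappa,\qquad v_\eta(x)=\kappa^2v(\psi(x)).
\]
Thus $v_\eta=\kappa^2\sigma^2$ for $\SG$, and $v_\eta=v+\eta+\eta^2$ for $\BD$. For a baseline $b\in\mathbb R$ and $\alpha,\beta>0$, define
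\[
\Screen(b,\alpha,\beta,n)=\Test\big(b+\alpha\eps,\ \beta v_\eta([b])/\eps,\ n\big),\qquad
\ell_{\alpha,\beta}(d)=d_+\,e^{-2\beta(d-\alpha)_+}.
\]

\begin{lemma}\label{lem:screen}
Fix $\eta>0$ and $\Gamma\ge1$. Run $\Screen(b,\alpha,\beta,n)$ with $\alpha,\beta\in[1/\Gamma,\Gamma]$ on an arm of mean $\mu$. Let $\tau$ be the number of pulls, and let $d=(\mu-b)/\eps$.
\begin{enumerate}
\item[(a)] $d_+\Pr(\text{reject})\le\ell_{\alpha,\beta}(d)\,\mathbf1\{\mu-b\le\sqrt\eps\}+o(1)$.
\item[(b)] If $d\le\delta'$ for some $\delta'\in[0,1/(2\Gamma)]$, then for every $\mu^*\in[\mu,1]$,
\[
\eps^2(\mu^*-\mu)\,\E\tau\le(\mu^*-[b])_+\,v_\eta([b])\,\beta/\alpha+O(\delta')+o(1).
\]
\end{enumerate}
The implied constant depends only on the class, $\eta$ and $\Gamma$. The $o(1)$ terms depend only on these and on $\eps$.
\end{lemma}

\begin{proof}
Let $\theta$ and $h$ be the parameters of the underlying test.

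(a) Suppose $\mu-b>\sqrt\eps$. Lemma~\ref{lem:test}(a) with $u=\sigma^2$ bounds the rejection probability by $e^{-\Omega(d)}$. Since $d>\eps^{-1/2}$, the left side is $o(1)$.

Suppose instead that $\mu-b\le\sqrt\eps$. The claim is trivial for $d\le\alpha$. For $d>\alpha$, Lemma~\ref{lem:test}(a) with $u=v_\eta([b])$ gives the bound $e^{-2\beta(d-\alpha)}$, once we check its hypothesis. For $\SG$ the hypothesis holds because $u\ge\sigma^2$. For $\BD$ we have $\lambda=2(\mu-\theta)/u\le2\sqrt\eps/\eta$ and $v(\mu)\le v([b])+\sqrt\eps\le u-\eta/2$. So for small $\eps$ it follows from \eqref{eq:bennett}.

(b) Put $D=(b-\mu)_+$. Then $\theta-\mu\ge(\alpha-\delta')\eps+D$, and Lemma~\ref{lem:test}(b) gives
\[
\E\tau\le(1+o(1))\Big(1+\frac{h}{(\alpha-\delta')\eps+D}\Big).
\]
This implies both $\eps^2\E\tau\le v_\eta([b])\beta/\alpha+O(\delta')+o(1)$ and $\min(D,1)\,\E\tau=O(1/\eps)$. Combine them using $\mu^*-\mu\le(\mu^*-[b])_++\min(D,1)$.
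\end{proof}

\subsection{A single-arm memory algorithm with $(\Cr+o(1))K^{1/3}T^{2/3}$ regret}

Early pulls are more likely than late pulls to be followed by a much better arm. The algorithm therefore tests early arms briefly and late arms more carefully. Fix $\eta\in(0,1/e)$ and set
\[
\alpha=\Cr,\quad\beta(u)=\frac{\eta+\ln(1/\max(u,\eta))}{2\alpha},\quad u_i=1-\frac iK,\quad k=\lceil\sqrt K\rceil,\quad n=\lceil K^{1/4}/\eps^2\rceil.
\]
Let $\muhat_i$ be the average of the first $n$ rewards of arm $i$.

\begin{framed}
\noindent\textbf{Random-Order Screening}

\smallskip\noindent After arm $i$, let $L_i$ be the largest $\muhat$ among the accepted arms, and store an arm attaining it.
\begin{enumerate}
\item Pull each of the first $k$ arms $n$ times and regard it as accepted. Put $b=L_k$.
\item For $i>k$, put $b_i=\max(b,L_{i-1}-\sqrt\eps)$ and run $\Screen(b_i,\alpha,\beta(u_i),n)$ on arm $i$.
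\item Commit to the stored arm.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:rd}]
Rank the arms by mean, breaking ties before the permutation is drawn, and let $i^*$ be the position of the top arm. Let $\mathcal H$ be the $\sigma$-field generated by the identities and rewards of the first $k$ arms. The quantity $d=(\mu^*-b)/\eps$ and the event $F=\{\mu^*-b\le\sqrt\eps\}$ are $\mathcal H$-measurable. For $i>k$ we have $\Pr(i^*=i\mid\mathcal H)\le1/(K-k)$. Sub-Gaussian bounds show that $\zeta=\max_i|\muhat_i-\mu_i|/\eps$ satisfies
\begin{equation}\label{eq:zeta}
\E\zeta=O(K^{-1/8}\sqrt{\ln K}),\qquad\Pr(\zeta>K^{-1/16})\le2K\exp\big(-K^{1/8}/(2\sigma^2)\big).
\end{equation}
We will see that, to leading order, commitment regret arises only on $F$ and exploration regret only off $F$.

\emph{Commitment regret.} We have $\mu^*-\mu_K^\circ\le(\mu^*-L_{i^*})_++\eps\zeta$. If arm $i^*$ is accepted, then $(\mu^*-L_{i^*})_+\le\eps\zeta$.

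To handle rejection, condition on the whole order, with $i^*=i>k$, and on the rewards of the earlier arms. Rejection contributes $(\mu^*-L_{i-1})_+\Pr(\text{reject})$ to the expectation of $(\mu^*-L_{i^*})_+$. Note that $L_{i-1}\ge b_i$. If $b_i>b$, the contribution vanishes unless $\mu^*>b_i+\sqrt\eps$, so it is $o(\eps)$ by Lemma~\ref{lem:screen}(a). If $b_i=b$, the same lemma bounds it by $\eps\,\ell_{\alpha,\beta(u_i)}(d)\mathbf1_F+o(\eps)$.

Since $\ell_{\alpha,\beta(u)}(d)$ is nondecreasing in $u$,
\[
\frac1K\sum_{i>k}\ell_{\alpha,\beta(u_i)}(d)\le\int_0^1\ell_{\alpha,\beta(u)}(d)\,\mathrm du\le(1+\eta)\alpha.
\]
The last inequality is clear for $d\le\alpha$. For $d>\alpha$, the range $u\ge\eta$ contributes at most $d\int_0^1u^{d/\alpha-1}\,\mathrm du=\alpha$, and the range $u<\eta$ contributes at most $\eta\,d\,e^{1-d/\alpha}\le\eta\alpha$. Averaging over $i^*$ given $\mathcal H$ yields
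\begin{equation}\label{eq:rdcommit}
\E(\mu^*-L_{i^*})_+\le\eps\big((1+\eta)\alpha\Pr(F)+o(1)\big).
\end{equation}
So the expected commitment regret is at most $U\big((1+\eta)\alpha\Pr(F)+o(1)\big)$.

\emph{Exploration regret.} The expected number of arms ranked above all of the first $k$ is $(K-k)/(k+1)$. These arms and the first $k$ together use $O(\sqrt K\,n)=o(U)$ pulls in expectation. Exploration never uses more than $Kn$ pulls. Hence, by \eqref{eq:zeta}, the event that one of the first $k$ estimates errs by more than $K^{-1/16}\eps$ also contributes $o(U)$.

Outside that event, every remaining arm $i$ has $\mu_i\le b_i+K^{-1/16}\eps$. Apply Lemma~\ref{lem:screen}(b), conditionally on the order and the earlier rewards. The expected exploration regret is then at most
\[
\frac UK\,\E\sum_{i>k,\ i\ne i^*}(\mu^*-[b_i])_+\,v_\eta([b_i])\,\frac{\beta(u_i)}{\alpha}+o(U).
\]
For $i>i^*$ we have $(\mu^*-[b_i])_+\le(\mu^*-L_{i^*})_++\sqrt\eps$, whose expectation is $o(1)$ by \eqref{eq:rdcommit}. On $F$ we have $(\mu^*-[b_i])_+\le\sqrt\eps$ for every $i>k$. This leaves the terms with $i<i^*$ on $F^c$. Put $\Lambda_\eta=\max_x(1-x)v_\eta(x)$. Since $\Pr(i^*>i\mid\mathcal H)\le(1+o(1))u_i$, these terms total at most
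\[
U\Pr(F^c)\,\frac{\Lambda_\eta}{\alpha}\int_0^1u\beta(u)\,\mathrm du+o(U)\le U\Pr(F^c)\,\frac{(1+2\eta)\Lambda_\eta}{8\alpha^2}+o(U).
\]

Adding the two parts gives
\[
\E R_T/U\le\max\Big\{(1+\eta)\alpha,\ \frac{(1+2\eta)\Lambda_\eta}{8\alpha^2}\Big\}+o(1),
\]
uniformly over instances. As $\eta\to0$ we have $\Lambda_\eta\to\Lambda=8\alpha^3$, so both entries tend to $\alpha=\Cr$.
\end{proof}

\section{The Exact Regret Upper Bound in Worst-case Order}\label{sec:wc}

We first analyze a deterministic rule that chooses the accuracy of each test. We then build it into a single-arm algorithm, and finally add a buffer for shuffling. Throughout, fix $V>\Cw$ and fix $\eta>0$ so small that
\[
\phi:=G_0V^3-\kappa^3/e>0.
\]

\subsection{A Regret-Budget Lemma}

Given $0=x_1\le\dots\le x_K\le x_{K+1}=1$, define recursively
\begin{equation}\label{eq:budget}
A_i(x)=\frac1K\sum_{l<i}c_l\,(x-x_l)_+,\qquad r_i=V-A_i(x_i),\qquad c_i=\frac{v_\eta(x_i)}{er_i^2}.
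\end{equation}
In the algorithm, $x_i$ estimates the best mean before arm $i$, and $c_i/\eps^2$ is the planned length of its test. Then $A_i(x)$ is the regret already spent if the best mean turns out to be $x$, and $r_i$ is what remains of the budget $V$. With $N_i=\frac1K\sum_{l\le i}c_l$ we have
\[
r_{i+1}=r_i-N_i(x_{i+1}-x_i),
\]
so the rule can be evaluated online with $O(1)$ numbers. The next lemma says that the budget never runs out.

\begin{lemma}\label{lem:budget}
There is $r_{\min}>0$, depending only on the class, $V$ and $\eta$, such that $r_{\min}\le r_i\le V$ for every such sequence and every $i\le K+1$. In particular, $A_{K+1}(1)\le V$.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi(x,r,N)=G(\psi(x))\,r^3-\kappa\,w(\psi(x))\,r^2N.
\]
At the initial state $(0,V,0)$ it is at least $G_0V^3$. Pass from $(x_i,r_i,N_{i-1})$ to $(x_{i+1},r_{i+1},N_i)$ in two moves.

First increase $N$ by $c_i/K$. Since $v_\eta=\kappa^2\,v\circ\psi$, this lowers $\Phi$ by exactly $\kappa^3/(eK)$.

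Then increase $x$ continuously, with $\mathrm dr/\mathrm dx=-N$. In the variable $t=\psi(x)$,
\[
\frac{\mathrm d\Phi}{\mathrm dt}=r\Big(G'(t)r^2-\big(3G(t)+w'(t)\big)r\,\kappa N+2w(t)(\kappa N)^2\Big).
\]
By Lemma~\ref{lem:calc}(b), this is nonnegative as long as $r\ge0$.

There are $K$ moves of the first kind, so $\Phi\ge\phi$ up to any first time at which $r=0$. Since $r=0$ would give $\Phi=0$, there is no such time. Therefore $r^3\ge\phi/\max_{\psi([0,1])}G$ throughout. The maximum is finite because $\psi([0,1])$ is a compact subset of $(0,1)$.
\end{proof}

\subsection{A single-arm memory algorithm for streams with few records}

Let $\delta>0$ be a small constant, and set
\[
\gamma=\delta\eps,\qquad n_j=\lceil j^{1/4}\delta^{-4}\eps^{-2}\rceil,\qquad\pi_j=\delta^5j^{-1/4}.
\]

\begin{framed}
\noindent\textbf{Budgeted Screening}

\smallskip\noindent Start with the \emph{level} $L_0=0$. For $i=1,\dots,K$:
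\begin{enumerate}
\item Let $j=j_i$ be one plus the number of arms rejected since the last acceptance (or since the start). Put $x_i=\min(L_{i-1},1)$, compute $r_i$ from \eqref{eq:budget}, and set
\[
\alpha_i=\sqrt e\,r_i/2,\qquad\beta_i=1/(2\sqrt e\,r_i).
\]
\item With probability $\pi_j$, \emph{audit} arm $i$ with $\Test(L_{i-1}+\gamma,\ \sigma^2/\gamma,\ n_j)$. Otherwise run $\Screen(L_{i-1},\alpha_i,\beta_i,n_j)$ on it.
\item Let $\muhat_i$ be the average of the first $n_j$ rewards of arm $i$. If the arm is accepted, it replaces the stored arm and $L_i=\muhat_i+\gamma$. Otherwise $L_i=L_{i-1}$. Arm $1$ is stored even if it is rejected.
\end{enumerate}
Finally, commit to the stored arm.
\end{framed}

Fix an ordered instance. Let $M_t=\max_{i\le t}\mu_i$, and let $Q$ be the number of distinct values among $\lfloor M_1/\eps\rfloor,\dots,\lfloor M_K/\eps\rfloor$.

\begin{proposition}\label{prop:single}
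There is a constant $C$, depending only on the class, $V$ and $\eta$, with the following property. For every sufficiently small $\delta$ there is $\eps_0>0$ such that, for all $K$, all $\eps\le\eps_0$ and every ordered instance, Budgeted Screening satisfies
\[
\E R_T/U\le V+C\delta+C\delta^{-10}(Q/K)^{1/4}.
\]
\end{proposition}

In the rest of this subsection, implied constants depend only on the class, $V$ and $\eta$. By Lemma~\ref{lem:budget}, there is such a constant $\Gamma$ with $\alpha_i,\beta_i,c_i\in[1/\Gamma,\Gamma]$ always. We take $\eps_0$ small enough that the $o(1)$ terms of Lemma~\ref{lem:screen} are at most $\delta$. The choice of $\alpha_i$ and $\beta_i$ gives
\begin{equation}\label{eq:tuning}
v_\eta(x_i)\,\beta_i/\alpha_i=c_i,\qquad\ell_{\alpha_i,\beta_i}(d)\le d_+\exp\Big(\frac12-\frac{d}{\sqrt e\,r_i}\Big)\le r_i.
\end{equation}

For small $\delta$, both kinds of test have $\theta\ge L_{i-1}+\gamma$ and $h/n_j=O(\delta^3\eps)\le\gamma$. An accepted arm has $\muhat_i\ge\theta-h/n_j\ge L_{i-1}$. Hence \emph{every acceptance raises the level by at least $\gamma$}. In particular, the sequence $(x_i)$ is nondecreasing, as Lemma~\ref{lem:budget} requires.

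Let $\F_i$ be generated by the rewards and coin flips for arms $1,\dots,i$, and put $\zeta_i=|\muhat_i-\mu_i|/\eps$. Given $\F_{i-1}$, the variable $(\muhat_i-\mu_i)/\eps$ is sub-Gaussian with variance proxy at most $\sigma^2\delta^4j_i^{-1/4}$. Thus
\begin{equation}\label{eq:moments}
\E[\zeta_i\mid\F_{i-1}]=O(\delta^2),\qquad\E[\zeta_i^{16}\mid\F_{i-1}]=O(\delta^{32}j_i^{-2}).
\end{equation}

We first show that the level does not stay far below any arm already seen.

\begin{lemma}\label{lem:short}
For every $i$,
\[
\E\big[(\mu_i-L_i)_+\mid\F_{i-1}\big]\le\eps\big(r_i\mathbf1\{\mu_i-L_{i-1}\le\sqrt\eps\}+O(\delta)\big).
\]
\end{lemma}

\begin{proof}
On acceptance we have $(\mu_i-L_i)_+\le\eps\zeta_i$, and \eqref{eq:moments} applies. Rejection by a screen is covered by Lemma~\ref{lem:screen}(a) and \eqref{eq:tuning}. With $D=(\mu_i-L_{i-1})_+$, Lemma~\ref{lem:test}(a) shows that rejection by an audit contributes at most $De^{-2(D-\gamma)_+/\gamma}\le\gamma$.
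\end{proof}

Next we show that the level does not overstate the mean of the stored arm. A union bound over all $K$ estimates would lose a factor that grows with $K$. We instead weight each estimate by its distance from the current maximum.

\begin{lemma}\label{lem:honest}
For every fixed $t\le K$, we have $\E(L_t-\mu^\circ_t)_+=O(\delta\eps)$ and $\E|L_t-M_t|=O(\eps)$.
\end{lemma}

\begin{proof}
Let $C_1=O(1)$ be such that the bound in Lemma~\ref{lem:short} is always at most $C_1\eps$. Put $S=(M_t-L_t)_+/\eps$. Applying that lemma to an arm attaining $M_t$, and using that the level is nondecreasing, gives $\E S\le C_1$.

Put $Z_i=\max(L_{i-1},\mu_i)$, which is $\F_{i-1}$-measurable. We claim that for every real $y$,
\begin{equation}\label{eq:crowd}
\E\sum_ij_i^{-2}\,\mathbf1\{y\le Z_i<y+\eps\}=O(1/\delta).
\end{equation}
Among the indices counted, first take those with $L_{i-1}\ge y-2C_1\eps$. Their levels lie in an interval of length $O(\eps)$, so they take $O(1/\delta)$ distinct values. Each value contributes at most $\sum_jj^{-2}<2$. Every other counted index has $L_{i-1}<y-2C_1\eps$ and $\mu_i\ge y$. By Markov's inequality, such an index lifts the level to at least $y-2C_1\eps$ with conditional probability at least $1/2$, after which no further such index occurs. Their expected number is therefore at most $2$. This proves \eqref{eq:crowd}.

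Now define
\[
W=\sum_{i\le t}\zeta_i^{16}\big(1+|Z_i-M_t|/\eps\big)^{-2}.
\]
Using \eqref{eq:moments}, and then \eqref{eq:crowd} for each $y\in M_t+\eps\mathbb Z$, gives $\E W=O(\delta^{31})$.

Let $k\le t$ be the last accepted index, and put $\zeta=\zeta_k$. If there is none, put $\zeta=0$; in that case $L_t=0\le\mu_t^\circ$. In both cases
\begin{equation}\label{eq:over}
(L_t-\mu^\circ_t)_+\le\eps(\zeta+\delta).
\end{equation}
When $k$ exists, we have $0\le Z_k-\mu_k\le\eps(\zeta+1)$ and $0\le M_t-\mu_k\le\eps(S+\zeta+1)$. So $|Z_k-M_t|\le\eps(S+\zeta+1)$, and the $k$-th term of $W$ shows that
\[
\zeta\le W^{1/16}(2+S+\zeta)^{1/8}.
\]
By H\"older's inequality,
\[
\E\zeta\le(\E W)^{1/16}(2+C_1+\E\zeta)^{1/8}\le O(\delta)\,(2+C_1+\E\zeta).
\]
As $\E\zeta\le\sum_i\E\zeta_i$ is finite, this gives $\E\zeta=O(\delta)$ for small $\delta$. The first claim now follows from \eqref{eq:over}. The second follows from $|L_t-M_t|\le\eps S+(L_t-\mu_t^\circ)_+$.
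\end{proof}

Call arm $i$ \emph{strong} if $\mu_i>L_{i-1}+2\gamma$. Screening a strong arm can take much longer than planned. The audits ensure that these long tests are cheap in total.

\begin{lemma}\label{lem:strong}
The expected number of pulls spent testing strong arms is $O\big(\delta^{-10}(Q/K)^{1/4}U\big)$.
\end{lemma}

\begin{proof}
Let $H$ be the number of acceptances, and let $\lambda=\sqrt{K/Q}\ge1$. By Lemma~\ref{lem:honest} and Markov's inequality, the expected number of indices $t$ with $|L_t-M_t|>\lambda\eps$ is $O(K/\lambda)$. The levels set at all other acceptances are $\gamma$-separated and lie in a union of $Q$ intervals of length $(2\lambda+1)\eps$. Hence
\[
\E H=O(K/\lambda+Q\lambda/\delta)=O(\sqrt{KQ}/\delta).
\]

By Lemma~\ref{lem:test}(a), a strong arm passes an audit with probability at least $1-e^{-2}>1/2$. So if arm $i$ is strong,
\[
\tau_i\le n_{j_i}\le\frac{2n_{j_i}}{\pi_{j_i}}\Pr(i\text{ accepted}\mid\F_{i-1})\le4\delta^{-9}\eps^{-2}\sqrt{j_i}\,\Pr(i\text{ accepted}\mid\F_{i-1}).
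\]
The values $j_i$ at accepted indices sum to at most $K$, so their square roots sum to at most $\sqrt{HK}$. The expected total is therefore at most $4\delta^{-9}\eps^{-2}\sqrt{K\,\E H}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Audits use at most $\pi_jn_j\le2\delta/\eps^2$ pulls per arm in expectation. For screens of arms that are not strong, apply Lemma~\ref{lem:screen}(b) with $\delta'=2\delta$, together with \eqref{eq:tuning}. Adding Lemma~\ref{lem:strong}, the expected exploration regret is at most
\[
U\Big(\E A_{K+1}(\mu^*)+O(\delta)+O\big(\delta^{-10}(Q/K)^{1/4}\big)\Big).
\]
Let $i^*$ be the position of a best arm. For $l>i^*$ we have $(\mu^*-x_l)_+\le(\mu^*-L_{i^*})_+$. So Lemma~\ref{lem:short} gives
\[
\E A_{K+1}(\mu^*)\le\E A_{i^*}(\mu^*)+O(1/K+\eps).
\]

For the commitment regret, use $\mu^*-\mu_K^\circ\le(\mu^*-L_{i^*})_++(L_K-\mu_K^\circ)_+$. Let $F=\{\mu^*-L_{i^*-1}\le\sqrt\eps\}$. By Lemmas~\ref{lem:short} and~\ref{lem:honest}, the expected commitment regret is at most $U(\E[r_{i^*}\mathbf1_F]+O(\delta))$.

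It remains to bound $A_{i^*}(\mu^*)+r_{i^*}\mathbf1_F$. The function $A_{i^*}$ is nondecreasing and $\Gamma$-Lipschitz. On $F$ we have $\mu^*\le x_{i^*}+\sqrt\eps$, so the sum is at most
\[
A_{i^*}(x_{i^*})+r_{i^*}+\Gamma\sqrt\eps=V+\Gamma\sqrt\eps.
\]
Off $F$, the sum is at most $A_{K+1}(1)\le V$ by Lemma~\ref{lem:budget}. Since $1/K\le(Q/K)^{1/4}$ and we may take $\eps_0\le\delta^2$, the proposition follows from \eqref{eq:split}.
\end{proof}

\subsection{A constant-memory algorithm for all streams}

\begin{theorem}\label{thm:wc}
In either class, for every $c>\Cw$ there is a constant $m_0$ such that
\[
\limsup R_{\mathrm{wc}}(K,T,m_0)/U\le c.
\]
If $T=o(K^4)$, then $\limsup R_{\mathrm{wc}}(K,T,1)/U\le\Cw$.
\end{theorem}

\begin{proof}
Choose $V\in(\Cw,c)$, then $\eta$ as above, and then $\delta$ with $V+C\delta<c$.

If $T=o(K^4)$, every stream has $Q\le1+1/\eps=o(K)$. Proposition~\ref{prop:single} then gives $\limsup R_{\mathrm{wc}}(K,T,1)/U\le c$. As $c>\Cw$ is arbitrary, the second statement follows.

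In general, read the stream in batches of $B$ arms, and pass each batch to Budgeted Screening in an independent uniformly random order. This needs memory $B+1$. The $l$-th arm of a shuffled batch is strictly better than all earlier arms of that batch with probability at most $1/l$. So the shuffled stream satisfies
\[
\E Q\le\lceil K/B\rceil(1+\ln B).
\]
Apply Proposition~\ref{prop:single} conditionally on the shuffles, and then Jensen's inequality:
\[
\limsup R_{\mathrm{wc}}(K,T,B+1)/U\le V+C\delta+C\delta^{-10}\Big(\frac{1+\ln B}{B}\Big)^{1/4}.
\]
This is below $c$ for a large enough constant $B$.
\end{proof}

\begin{remark}
Since $Q\le K$ always, Proposition~\ref{prop:single} also gives $O(K^{1/3}T^{2/3})$ expected regret with one stored arm for all $T\ge K$. (If $\eps>\eps_0$, any algorithm has regret at most $T\le U/\eps_0$.) Whether one stored arm suffices for this order was asked in \cite{Wan23}.
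\end{remark}

\section{Conclusion}

We determined the leading constant of the minimax regret for single-pass streaming MABs with sublinear memory, for sub-Gaussian and bounded rewards and for both arrival orders. To leading order, an arbitrarily slowly growing memory is as good as any memory of $o(K)$ arms. The arrival order does matter: random order lowers the regret by about a third.

We leave open whether one stored arm attains $\Cw$ exactly when $T=\Omega(K^4)$. The exact constants for a fixed number of arms, for memory proportional to $K$, and for several passes are also not addressed by our results.

\appendix

\section{Technical Preliminaries}\label{app:tech}

A variable $X$ with mean $\mu$ is $\sigma$-sub-Gaussian if $\E e^{\lambda(X-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use the following standard consequences \cite[Chapter 2]{BLM13}. We have $\Pr(|X-\mu|>t)\le2e^{-t^2/(2\sigma^2)}$ and $\E|X-\mu|^p=O_p(\sigma^p)$. The largest absolute deviation among $K$ such variables has expectation at most $\sigma\sqrt{2\ln(2K)}$.

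A variable in $[0,1]$ is $\frac12$-sub-Gaussian and has variance at most $\mu(1-\mu)$. Bennett's moment bound then gives
\begin{equation}\label{eq:bennett}
\ln\E e^{-\lambda(X-\mu)}\le\mu(1-\mu)(e^\lambda-1-\lambda)\qquad(\lambda\ge0).
\end{equation}

Let $\kl(p,q)$ denote the KL divergence between Bernoulli distributions with means $p$ and $q$.

\begin{proposition}[{\cite[Lemma 1]{KCG16}}]\label{prop:kl}
Let $\nu$ and $\nu'$ be bandit instances whose corresponding arms are mutually absolutely continuous. Fix an algorithm, a bounded stopping time $t$, and an event $D$ determined by time $t$. If $n_i$ is the number of pulls of arm $i$ by time $t$, then
\[
\sum_i\E_\nu[n_i]\,\mathrm{KL}(\nu_i\,\|\,\nu_i')\ge\kl\big(\Pr\nolimits_\nu(D),\Pr\nolimits_{\nu'}(D)\big).
\]
\end{proposition}

The next lemma is a form of Wald's classical estimates.

\begin{lemma}\label{lem:test}
Run $\Test(\theta,h,n)$ with $h>0$ on a $\sigma$-sub-Gaussian arm of mean $\mu$, and let $\tau$ be the number of pulls.
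\begin{enumerate}
\item[(a)] Let $\mu>\theta$ and $u>0$. If $\E e^{-\lambda(X-\mu)}\le e^{\lambda^2u/2}$ for $\lambda=2(\mu-\theta)/u$, then $\Pr(\text{reject})\le e^{-2h(\mu-\theta)/u}$. The choice $u=\sigma^2$ is always allowed.
\item[(b)] Fix $c>0$. If $\theta-\mu\ge c\eps$ and $h\ge c/\eps$, then $\E\tau\le(1+o(1))\big(1+h/(\theta-\mu)\big)$, where the $o(1)$ depends only on $c$, $\sigma$ and $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_t=\sum_{s\le t}(X_s-\theta)$.

(a) The hypothesis gives $\E e^{-\lambda(X-\theta)}\le1$, so $e^{-\lambda S_t}$ is a nonnegative supermartingale starting at $1$. Optional stopping at $\tau$ gives $e^{\lambda h}\Pr(\text{reject})\le1$.

(b) Put $\Delta=\theta-\mu$ and $\xi_t=X_t-\mu$. Since $S_{\tau-1}\ge-h$, we have $S_\tau\ge-h-\Delta-|\xi_\tau|$. For any $a>0$ we also have $|\xi_\tau|\le a+a^{-2}\sum_{t\le\tau}|\xi_t|^3$. Applying Wald's identity to both sums gives
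\[
\Delta\,\E\tau\le h+\Delta+a+O(\sigma^3a^{-2})\,\E\tau.
\]
Take $a=\eps^{-2/3}$. Then $a\le\eps^{1/3}h/c$ and $a^{-2}\le\eps^{1/3}\Delta/c$, and rearranging proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

Let $z(x)=1-x$ for $\SG$ and $z=z_{\BD}$ for $\BD$. In both cases
\begin{equation}\label{eq:ode}
8vz''+v''z=0\quad\text{on }(0,1).
\end{equation}
For $\BD$ this reads $4x(1-x)z''=z$. It holds because the coefficient $a_n$ of $(1-x)^{n+1}$ in \eqref{eq:z} satisfies $4(n+1)(n+2)a_{n+1}=(2n+1)^2a_n$. Since $a_n=O(n^{-2})$, the function $z$ is continuous on $[0,1]$. In both classes, $z(x)/(1-x)$ is positive and smooth on $(0,1]$.

Put $p=v'/v$ and $q=z'/z$. Then $w'=-wp$ and $p'=v''/v-p^2$, and \eqref{eq:ode} gives $q'=-v''/(8v)-q^2$. Define
\[
\rho_1=(vz^2)^{1/3},\qquad\omega=-\frac{\rho_1'}{\rho_1}=-\frac{p+2q}{3},\qquad g=-\frac{w(p+8q)}{9}.
\]
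Substituting the formulas for $w'$, $p'$ and $q'$ gives
\begin{equation}\label{eq:ident}
\frac{3\rho_1''}{\rho_1}=\frac{3v''}{4v}-\frac23(p-q)^2,\qquad3g+w'=4w\omega,\qquad g'=2w\omega^2.
\end{equation}
The first expression is negative in both classes. So $\rho_1$ is strictly concave and has a unique maximizer $x_0$ on $[0,1]$.

For $\SG$ we have $x_0=0$ and $g(0)=8/(9\sigma^2)$. For $\BD$, the function $\rho_1$ vanishes at both endpoints, so $x_0=x_{\BD}$ is interior and $\omega(x_0)=0$. Then \eqref{eq:ident} gives
\[
g(x_0)=-\frac{w'(x_0)}{3}=\frac{1-2x_0}{3x_0^2(1-x_0)^2}.
\]
This is positive because $p(x_0)=-2q(x_0)>0$. In both classes, $g(x_0)=1/(e\Cw^3)=G_0$.

\paragraph{Part (a).}
Let $\rho=\rho_1/\rho_1(x_0)$ on $[x_0,1]$. It is continuous and strictly concave, and it decreases strictly from $1$ to $0$. The function $f$ is proportional to $v^{-1/3}z^{4/3}$. For $\SG$ this is a multiple of $(1-x)^{4/3}$, and for $\BD$ it is $1-x$ times a smooth function on $[x_0,1]$. So $f$ is $C^1$ with $f(1)=0$. By \eqref{eq:ident},
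\[
f'\rho'=\rho^3(2w\omega^2-w'\omega)=-(g\rho^3)'.
\]
Moreover, $g\rho^3$ is proportional to $pz^2+8zz'$, which tends to $0$ as $x\to1$. Since $\rho$ is absolutely continuous, $\int_{x_0}^1f'\,d\rho=g(x_0)=G_0$.

\paragraph{Part (b).}
Let $G=g$ on $[x_0,1)$ and $G=G_0$ on $(0,x_0)$. By \eqref{eq:ident}, $G$ is nondecreasing, so $G\ge G_0$. It is $C^1$ because $g'(x_0)=0$ whenever $x_0>0$.

For $x\ge x_0$, the quadratic form in the lemma equals $2w(N-\omega r)^2\ge0$. The case $x<x_0$ occurs only for $\BD$. There $w$ is convex, so $3G_0+w'(x)\le3G_0+w'(x_0)=0$, and all three terms of the form are nonnegative. \qed

\end{document}
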